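# A SHORT CONVERGENCE PROOF FOR A HYBRID DIRECT SEARCH AND PROJECTED SIMPLEX GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main convergence theorem for the derivative-free method of Custódio, Krulikovski, and Raydan, which minimizes a continuously differentiable function over a closed convex set. For infinite runs with shrinking, uniformly poised poll sets of bounded cardinality, we show that every limit point of the iterates at which the poll step fails is stationary. The poll sets prescribed for the method satisfy these requirements, and projections may be inexact. The original theorem is the particular case in which all late iterates come from successful projected gradient steps. If, in addition, the initial level set is compact and the poll directions satisfy the usual lattice condition, then every infinite run has a stationary limit point, with no need for dense sets of directions. The proof uses one first-order estimate and one fixed feasible comparison point.

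**Key words.** Derivative-free Optimization, Convex Constraints, Directional Direct Search, Spectral Projected Gradient, Simplex Gradient, Global Convergence

## 1. Introduction.

We are concerned with the problem

$$\begin{array}{rl} \text{minimize} & f(x) \\ \text{subject to} & x \in \Omega, \end{array} \tag{1.1}$$

in which $\Omega\subset\mathbb{R}^n$ is nonempty, closed, and convex, and $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is of class $\mathcal{C}^1$ on an open neighborhood of $\Omega$. Values of $f$ and projections onto $\Omega$ can be computed, but derivatives cannot. Derivative-free methods that exploit projections in this setting can be found in [13, 16], and a general account of the field is given in [8].

Custódio, Krulikovski, and Raydan [10] solve (1.1) by Directional Direct Search (DDS), following each failed poll by a Spectral Projected Gradient (SPG) step along a projected simplex gradient. Their main result [10, Theorem 4.29] states that, if the initial level set is compact and all late iterates are produced by successful SPG steps, then every limit point is stationary. Its proof goes through eleven preparatory statements and compares the computed step lengths, directions, and quadratic models with those of an exact-gradient SPG method, along nested subsequences. Runs with infinitely many successful polls, or with eventually constant iterates, are treated separately through the theory of [2]. That part requires dense refining directions and a nonempty hypertangent cone.

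The closest earlier arguments come from line search methods. With exact gradients, the classical proof for gradient related directions [4, Sections 2.2 and 2.3] takes limits of the directions and uses the continuity of the projection. Inexact projections are treated in [6, 11]. For a different derivative-free method, Lapucci, Sciandrone, and Trasatti [15, Theorem 4.6] recently obtained stationarity by bounding the accepted step lengths from below. They assume a Lipschitz continuous gradient, exact proximal steps with a fixed parameter, and a monotone line search. Their proof uses the descent lemma, together with the optimality conditions and the nonexpansiveness of the proximal map.

Our purpose is to prove the theorem of [10] with fewer tools than any of these approaches. We compare the computed direction with the direction to one fixed feasible point. The resulting inequality bounds both its slope and its length. A single first-order estimate then shows that the simplex gradients converge and that all short steps are accepted. We need no auxiliary exact-gradient method, no limits of directions or spectral step lengths, and no property of the projection beyond its definition. It is also irrelevant whether the SPG step succeeds, so the same argument replaces both parts of the analysis in [10].

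The individual ideas have precedents. A fixed comparison point appears in [6] and in [10, Lemma 4.27], at the end of the analysis, whereas here it is the starting point. Lower bounds on backtracking steps are standard [4, 7, 15]. The remark that $x_{k+1}$ only has to be as good as the line search point underlies the spacer step principle [4, Section 1.2] and [7, Theorem 2.1]. Lemma 4.2 is a version of [9, Theorem 3.5], and Lemma 4.7 is the lattice argument of [17]. We prove everything that we use.

Section 2 recalls the components of the method, and Section 3 states the algorithm. The proof is in Subsection 4.1, and the results of [10] are deduced in Subsection 4.2. Section 5 contains some final comments.

**Notation.** The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, $A^\dagger$ for the pseudoinverse of $A$, and $\widehat P_\Omega$ for the Euclidean projection onto $\Omega$. A finite set of vectors is identified with the matrix having them as columns.

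## 2. Preliminaries.

We describe the three components of the method at an iterate $x_k\in\Omega$.

### 2.1. Directional Direct Search methods.

Given a step size $\delta_k>0$ and a finite positive spanning set $D_k$ of $\mathbb{R}^n$, the poll step examines the points $x_k+\delta_kd$, $d\in D_k$. It is *successful* if it finds a feasible point with function value below $f(x_k)$. Otherwise it is *unsuccessful*, and the step size is reduced.

### 2.2. Spectral Projected Gradient method.

Given a vector $g_k$, which plays the role of the gradient, and a step length $\lambda_k>0$, let

$$Q_k(d)=g_k^\top d+\frac{\|d\|^2}{2\lambda_k}.$$

Completing the square shows that the SPG direction $\widehat P_\Omega(x_k-\lambda_kg_k)-x_k$ of [5] minimizes $Q_k(d)$ subject to $x_k+d\in\Omega$. As in [6] and [10, (4.8)], we fix $\theta\in(0,1]$ and allow any $d_k$ such that

$$x_k+d_k\in\Omega\quad\text{and}\quad Q_k(d_k)\le\theta\,Q_k(y-x_k)\ \text{ for all } y\in\Omega. \tag{2.1}$$

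The exact projection satisfies (2.1) with $\theta=1$. The values $\theta<1$ account for the truncation of Dykstra's algorithm.

The line search accepts a step $\alpha\in(0,1]$ when

$$f(x_k+\alpha d_k)\le R_k+\gamma\alpha\,g_k^\top d_k,\qquad R_k=\max_{0\le j<\min\{k+1,M\}}f(x_{k-j})+\eta_k. \tag{2.2}$$

Here $\gamma\in(0,1)$, the integer $M\geq 1$ is the memory of the nonmonotone rule of [12], and $\eta_k\ge0$ is a tolerance in the style of [14].

### 2.3. Simplex gradients.

Let $S_k=\delta_kD_k$ and $\Delta_k=\max_{s\in S_k}\|s\|$. Let $b_k$ be the vector with entries $f(x_k+s)-f(x_k)$, $s\in S_k$, where infeasible poll points are included. The simplex gradient is the least squares solution of $S_k^\top g=b_k$, namely

$$g_k=(S_k^\top)^\dagger b_k. \tag{2.3}$$

Since $D_k$ spans $\mathbb{R}^n$, we have $(S_k^\top)^\dagger S_k^\top=I$. The poll set is called $\Lambda$-*poised* if $\|(S_k^\top)^\dagger\|\le\Lambda/\Delta_k$.

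Smoothness will be used only through the following estimate. For every $x_*\in\Omega$ and $\epsilon>0$, there is $r>0$ such that

$$|f(x+s)-f(x)-\nabla f(x_*)^\top s|\le\epsilon\|s\|\quad\text{whenever } \|x-x_*\|\le r \text{ and } \|s\|\le r. \tag{2.4}$$

To see this, choose $r$ so that $f$ is $\mathcal{C}^1$ and $\|\nabla f-\nabla f(x_*)\|\le\epsilon$ on the ball of radius $2r$ around $x_*$, and apply the mean value theorem.

## 3. The hybrid approach.

We state the method of [10], leaving free the choices that do not affect the analysis.

---

**Algorithm 3.1.** Hybrid DDS and SPG method.

**Initialization**

Choose $x_0\in\Omega$, $\delta_0>0$, $\epsilon_1,\gamma\in(0,1)$, $\theta\in(0,1]$, an integer $M\ge1$, $0<\lambda_{\min}<\lambda_{\max}$, $0<\sigma_1<\sigma_2<1$, and tolerances $\eta_k\ge0$ with $\eta_k\to0$.

**For** $k=0,1,2,\ldots$

1. **Poll step:** Choose $D_k$ and poll. In case of success, let $x_{k+1}$ be a feasible poll point with $f(x_{k+1})<f(x_k)$, set $\delta_{k+1}=\delta_k$, and skip Steps 2 and 3.

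2. **Step size parameter update:** Choose $\delta_{k+1}\in(0,\epsilon_1\delta_k]$.

3. **SPG step:** Compute $g_k$ by (2.3). Choose $\lambda_k\in[\lambda_{\min},\lambda_{\max}+\delta_k]$ and $d_k$ satisfying (2.1). Starting from $\alpha=1$, replace $\alpha$ by a number in $[\sigma_1\alpha,\sigma_2\alpha]$ until (2.2) holds, and call the result $\alpha_k$. If $f(x_k+\alpha_kd_k)<f(x_k)$, the SPG step is successful and $x_{k+1}=x_k+\alpha_kd_k$. Otherwise, $x_{k+1}=x_k$.

**EndFor**

---

In [10], the step length $\lambda_k$ is obtained from a Barzilai-Borwein rule [3] safeguarded to the interval in Step 3. The tolerances there are summable and are eventually set to zero. Thus, every run of that method is a run of Algorithm 3.1.

As in the theorem of [10], we consider infinite runs, meaning that every iteration is completed. In particular, the values used in (2.3) are finite and each line search stops. The latter is automatic when $\eta_k>0$, by the continuity of $f$. It can fail when $\eta_k=0$, because $d_k$ need not be a descent direction for $f$. Our analysis allows both positive and zero tolerances.

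Let $U$ be the set of iterations with an unsuccessful poll step. All iterates are feasible, and $\{f(x_k)\}$ is nonincreasing. For $k\in U$, the point $x_{k+1}$ is the better of $x_k$ and $x_k+\alpha_kd_k$. Therefore, *whether or not the SPG step is successful*,

$$f(x_{k+1})\le R_k+\gamma\alpha_k\,g_k^\top d_k\quad\text{for all } k\in U. \tag{3.1}$$

## 4. Convergence analysis.

A point $x_*\in\Omega$ is *stationary* for (1.1) if $\nabla f(x_*)^\top w\ge0$ whenever $x_*+w\in\Omega$. Throughout this section, $\{x_k\}$ is an infinite run of Algorithm 3.1. The poll sets are subject to the following condition.

*Hypothesis* 4.1. There are constants $m$ and $\Lambda$ such that every poll set has at most $m$ points and is $\Lambda$-poised. Moreover, $\Delta_k\to0$ if $\delta_k\to0$.

This places no additional restriction on the method of [10]. Its directions are normalized, so $\Delta_k=\delta_k$, and its poll sets are of two kinds. For bound and linear constraints, $D_k$ belongs to a finite family of positive spanning sets, and we take the largest $m$ and $\Lambda$ over that family. For general constraints, $D_k=[H_k,\,-H_k]$ with $H_k$ orthogonal, as in [1]. Then $D_kD_k^\top=2I$, and we take $m=2n$ and $\Lambda=1/\sqrt2$.

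### 4.1. Convergence along unsuccessful poll steps.

We start with the consistency of the simplex gradients.

LEMMA 4.2. *Let Hypothesis 4.1 hold, and let $K\subset U$ be an infinite set with $\lim_{k\in K}x_k=x_*$. Then $\lim_{k\in K}g_k=\nabla f(x_*)$.*

*Proof.* Since $U$ is infinite, $\delta_k\to0$, and so $\Delta_k\to0$. Let $g=\nabla f(x_*)$ and $\epsilon>0$. By (2.4), for all large $k\in K$, each entry of $b_k-S_k^\top g$ has absolute value at most $\epsilon\Delta_k$. Hence

$$\|g_k-g\|=\|(S_k^\top)^\dagger(b_k-S_k^\top g)\|\le\Lambda\sqrt m\,\epsilon. \qquad ∎$$

We can now prove the main result.

THEOREM 4.3. *Under Hypothesis 4.1, every limit point of $\{x_k\}_{k\in U}$ is stationary for problem (1.1).*

*Proof.* Let $\lim_{k\in K}x_k=x_*$, with $K\subset U$ infinite, and let $g=\nabla f(x_*)$. In what follows, $k\in K$ is sufficiently large.

Suppose that $x_*$ is not stationary, so that $g^\top w<0$ for some $w$ with $y=x_*+w\in\Omega$. Since $\Omega$ is convex, we may shorten $w$ until $g^\top w+\|w\|^2/(2\lambda_{\min})<0$. By (2.1) and Lemma 4.2, there is $c>0$ such that

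$$g_k^\top d_k+\frac{\|d_k\|^2}{2\lambda_k}\le\theta\left(g_k^\top(y-x_k)+\frac{\|y-x_k\|^2}{2\lambda_{\min}}\right)\le-c.$$

Consequently, $g_k^\top d_k\le-c$ and, by the Cauchy-Schwarz inequality, $\|d_k\|\le2\lambda_k\|g_k\|\le C$ for some constant $C>0$.

Take $r$ from (2.4) for $\epsilon=(1-\gamma)c/(2C)$, and let $\bar\alpha=\min\{1,r/C\}$. Since $\|x_k-x_*\|\le r$ and $\|g_k-g\|\le\epsilon$, every $\alpha\in(0,\bar\alpha]$ satisfies

$$f(x_k+\alpha d_k)-f(x_k)\le\alpha\,(g_k^\top d_k+2\epsilon C)=\alpha\,\big(g_k^\top d_k+(1-\gamma)c\big)\le\gamma\alpha\,g_k^\top d_k.$$

As $f(x_k)\le R_k$, all these steps pass the test (2.2). Only steps larger than $\bar\alpha$ are ever reduced, so $\alpha_k\ge\sigma_1\bar\alpha$, and (3.1) gives

$$f(x_{k+1})\le R_k-\gamma\sigma_1\bar\alpha c.$$

However, the whole sequence of function values is monotone, so it converges to $f(x_*)$. Thus $f(x_{k+1})$ and $R_k$ both tend to $f(x_*)$, which is a contradiction. ∎

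### 4.2. Consequences for the two cases of the original analysis.

The first consequence contains the main theorem of [10].

COROLLARY 4.4. *Let Hypothesis 4.1 hold, and suppose that only finitely many poll steps are successful. Then every limit point of $\{x_k\}$ is stationary for problem (1.1). In particular, this holds if there is $\bar k\geq 1$ such that every $x_k$ with $k\ge\bar k$ is produced by a successful SPG step.*

*Proof.* In either situation, $U$ contains all sufficiently large indices, and Theorem 4.3 applies. ∎

The second assertion is [10, Theorem 4.29], without its compactness hypothesis, which is needed only to ensure that limit points exist. The first assertion also covers runs with finitely many successful polls in which the SPG step both succeeds and fails infinitely often. Such runs fall under none of Hypotheses 4.3, 4.4, and 4.17 of [10].

For arbitrary runs, it remains to ensure that $\{x_k\}_{k\in U}$ has a limit point. We use two standard conditions. The first is [10, Hypothesis 4.1], and the second follows from either of the mesh conditions [10, Hypotheses 4.6 and 4.7].

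*Hypothesis* 4.5. The set $L(x_0)=\{x\in\Omega: f(x)\le f(x_0)\}$ is compact.

*Hypothesis* 4.6. For each value $\delta$ taken by the step size, there is a nonsingular matrix $G\in\mathbb{R}^{n\times n}$ such that $D_k\subset G\mathbb{Z}^n$ whenever $\delta_k=\delta$.

LEMMA 4.7. *Under Hypotheses 4.5 and 4.6, the set $U$ is infinite.*

*Proof.* Otherwise, from some iteration $\bar k$ on, all polls succeed and the step size has a constant value $\delta$. The subsequent iterates have strictly decreasing function values, so they are pairwise distinct. But they all lie in $(x_{\bar k}+\delta G\mathbb{Z}^n)\cap L(x_0)$, which is a finite set. ∎

COROLLARY 4.8. *Under Hypotheses 4.1, 4.5, and 4.6, the sequence $\{x_k\}$ has a limit point that is stationary for problem (1.1).*

*Proof.* By Lemma 4.7, $\{x_k\}_{k\in U}$ is an infinite sequence in the compact set $L(x_0)$. It has a limit point, to which Theorem 4.3 applies. ∎

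This is the conclusion reached in [10, Section 4.1], where it is expressed in terms of refining subsequences and Clarke tangent directions. That formulation follows as well. A refining subsequence is by definition a subsequence of $\{x_k\}_{k\in U}$, so its limit $x_*$ is stationary. If $d$ is a Clarke tangent vector to $\Omega$ at $x_*$, there are $t_j\downarrow0$ and $w_j\to d$ with $x_*+t_jw_j\in\Omega$. Then $\nabla f(x_*)^\top w_j\ge0$, and so $\nabla f(x_*)^\top d\ge0$.

## 5. Concluding remarks.

Under Hypothesis 4.1, the convergence of the hybrid method reduces to one fact. Near a nonstationary point, a late unsuccessful poll is followed by a line search that ends a fixed amount below the reference value $R_k$. This cannot happen infinitely often, since $R_k$ and $f(x_{k+1})$ have the same limit.

Theorem 4.3 uses the poll directions only to build simplex gradients and to keep the function values monotone. They need not be dense or conform to the boundary of $\Omega$, and $\Omega$ may have empty interior. For instance, the fixed set $D_k=[I,\,-I]$ satisfies Hypotheses 4.1 and 4.6, so Corollary 4.8 applies to it on any closed convex set for which $L(x_0)$ is compact. When infinitely many polls succeed, we make no claim about limit points that are approached only through successful poll iterations.

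## REFERENCES

[1] M. A. Abramson, C. Audet, J. E. Dennis Jr, and S. Le Digabel, *OrthoMADS: A deterministic MADS instance with orthogonal directions*, SIAM J. Optim., 20 (2009), pp. 948–966.

[2] C. Audet and J. E. Dennis Jr, *Mesh adaptive direct search algorithms for constrained optimization*, SIAM J. Optim., 17 (2006), pp. 188–217.

[3] J. Barzilai and J. M. Borwein, *Two-point step size gradient methods*, IMA J. Numer. Anal., 8 (1988), pp. 141–148.

[4] D. P. Bertsekas, *Nonlinear Programming*, Athena Scientific, Belmont, Massachusetts, 2nd ed., 1999.

[5] E. G. Birgin, J. M. Martínez, and M. Raydan, *Nonmonotone spectral projected gradient methods on convex sets*, SIAM J. Optim., 10 (2000), pp. 1196–1211.

[6] ———, *Inexact spectral projected gradient methods on convex sets*, IMA J. Numer. Anal., 23 (2003), pp. 539–559.

[7] S. Bonettini and M. Prato, *New convergence results for the scaled gradient projection method*, Inverse Problems, 31 (2015), 095008. arXiv:1406.6601.

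[8] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Introduction to Derivative-Free Optimization*, SIAM, Philadelphia, 2009.

[9] A. L. Custódio, J. E. Dennis Jr, and L. N. Vicente, *Using simplex gradients of nonsmooth functions in direct search methods*, IMA J. Numer. Anal., 28 (2008), pp. 770–784.

[10] A. L. Custódio, E. H. M. Krulikovski, and M. Raydan, *A hybrid direct search and projected simplex gradient method for convex constrained minimization*, Optim. Methods Softw., 39 (2024). Statement numbers refer to the authors' manuscript.

[11] O. P. Ferreira, M. V. Lemes, and L. F. Prudente, *On the inexact scaled gradient projection method*, arXiv:2106.04786, 2021.

[12] L. Grippo, F. Lampariello, and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal., 23 (1986), pp. 707–716.

[13] X. Jia, M. Lapucci, and P. Mansueto, *Projection-based curve pattern search for black-box optimization over smooth convex sets*, arXiv:2503.20616, 2025.

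[14] W. La Cruz, J. M. Martínez, and M. Raydan, *Spectral residual method without gradient information for solving large-scale nonlinear systems of equations*, Math. Comp., 75 (2006), pp. 1429–1448.

[15] M. Lapucci, M. Sciandrone, and E. Trasatti, *A derivative-free proximal gradient method with adaptive finite-difference control*, arXiv:2612.05823, 2026.

[16] S. Lucidi, M. Sciandrone, and P. Tseng, *Objective-derivative-free methods for constrained optimization*, Math. Program., 92 (2002), pp. 37–59.

[17] V. Torczon, *On the convergence of pattern search algorithms*, SIAM J. Optim., 7 (1997), pp. 1–25.
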